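\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{thm*}{Theorem}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}

\title{Learning to Stop: Exact Sample Complexity and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted optimal stopping of i.i.d.\ offers from an exponential power distribution with unknown parameters, as the effective horizon $H$ grows. For an unknown location, Russo, Zeevi and Zhang found the order of the exploration length at which the plug-in explore-then-commit policy becomes asymptotically optimal. We let location, scale and shape all be unknown and prove three results. (i) An explicit formula gives the limiting regret of the plug-in policy; with unknown shape, its critical exploration length has order $(\log H)^2$. (ii) For the best explore-then-commit policy the critical length has order only $(\log\log H)^2$, and we determine the minimax regret throughout this transition. (iii) Over all stopping rules, the minimax relative regret is asymptotic to an explicit constant times $(\log H)^3(\log\log H)^2/H$, and a continually updated plug-in threshold attains it. For normal offers with unknown mean, the corresponding value is $(\log H)^2/H$.
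\end{abstract}

\section{Introduction}

\paragraph{The optimal stopping problem.}
A player sees independent offers $X_1,X_2,\ldots$ from a distribution $F$ and may accept one of them, with no recall. Accepting at time $\tau$ pays $\gamma^\tau X_\tau$, where $0<\gamma<1$. When $F$ is known, it is optimal to take the first offer that reaches the root $S$ of the Bellman equation
\begin{equation}\label{bellman}
S=\gamma\,\E_F[\max\{X,S\}],
\end{equation}
and the value of the game is $S$ itself. We write $H=1/(1-\gamma)$ for the effective horizon and $L=\log H$.

\paragraph{The stopping problem under incomplete information.}
When $F$ is unknown, one can reject $N$ offers, fit a distribution to them, and use the threshold of the fitted distribution. \citet{rzz} analyze this plug-in policy for densities proportional to $\exp(-|x-\theta|^\alpha)$, with $\theta$ unknown and $\alpha$ known. Their main theorem concerns $\alpha>1$ and $1\ll N\ll H$. The relative regret tends to $1/2$ if $N\ll L^{2-2/\alpha}/(\log L)^2$, and to $0$ if $N$ is of larger order than this. They also show that one sample is enough for $1/2\le\alpha\le1$. They conjecture the same for $0<\alpha<1/2$, and leave the case of unknown $\alpha$ open.

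Their theorem describes one policy and gives no rate of convergence. It therefore does not say whether another way of choosing the threshold needs fewer samples, or how small the regret can be made.

\paragraph{Main contributions.}
We answer these questions for densities proportional to $\exp(-|(x-\theta)/\sigma|^\alpha)$, with up to three unknown parameters.

First, Theorem~\ref{thm:plugin} gives one formula for the regret of the plug-in policy, valid for all $1\ll N\ll H$. The two limits in the main theorem of \citet{rzz} are its extreme cases for a location family. With unknown shape the critical sample size has order $L^2$, which settles their open question. Theorem~\ref{thm:one} proves their single-sample conjecture.

Second, exponentially fewer samples suffice if the estimated threshold is lowered by the right factor. With all three parameters unknown, some explore-then-commit policy has uniformly vanishing regret if and only if $N\gg(\log\log H)^2$, given $N\ll H$. Theorem~\ref{thm:etc} finds the exact minimax regret in the critical window.

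Third, Theorem~\ref{thm:online} determines the minimax regret over \emph{all} stopping rules, including its leading constant. It is $H^{-1}$ times an explicit logarithmic factor. For normal offers it is asymptotic to $L^2/H$ when the mean is unknown, and to $L^3/H$ when the variance is unknown too.

\paragraph{Related literature.}
Two lines of work are relevant. The first studies stopping with an unknown distribution. Without assumptions on $F$, no rule can asymptotically guarantee more than a fraction $1/e$ of the expected maximum \citep{correa}. \citet{gz22} give a rank-based rule that is first-order optimal over nonparametric classes. An early parametric result is \citet{martinsek}, who obtains vanishing regret for exponential offers with a sampling cost.

The closest recent paper is \citet{kim}. It treats a finite horizon $n$ and a one-parameter family $1-e^{-\theta\phi(x)}$, and it plugs a conservative estimate into the dynamic program. Its guarantees assume $\omega(\log^2n)$ exploration samples. Its learning error bounds for exponential and Pareto offers have orders $n^{-1/3}$ and $n^{-1/2}$, up to logarithms. That family includes polynomial tails, which ours does not. The idea of erring toward a low threshold is present there and in the asymmetry found by \citet{rzz}. What we add is the optimal amount of lowering and a matching lower bound. \citet{paindaveine} proves that a sequential plug-in rule attains the exact minimax constant in a different problem, stopping on the last Bernoulli success. There the rate is $n^{-1/2}$ and the lower bound comes from a two-point test at one decision time.

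The second line studies the repeated use of an estimated threshold. Losses of order $1/n$ per round add up to logarithmic regret in \citet{gz09} and in the episodic parking problem of \citet{ankirchner}. The same summation occurs here within a single episode. Several of our tools are also borrowed. Proposition~\ref{prop:identity} is a form of the performance difference identity \citep{kakade}. The lower bound in Theorem~\ref{thm:etc} follows the H\'ajek--Le Cam method \citep[Chapter 8]{vdv}, and that in Theorem~\ref{thm:online} integrates two-point tests in the manner of \citet{ziv}. Our likelihood tail bound is an elementary version of the bracketing argument of \citet{wong}.

\paragraph{Organization of the paper.}
Sections~\ref{sec:model} and~\ref{sec:policies} define the problem and the policies, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:found} presents the four propositions behind them. Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

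\section{Problem Formulation}\label{sec:model}

\paragraph{The model.}
For $\eta=(\theta,\sigma,\alpha)\in\mathbb R\times(0,\infty)^2$, the offers are i.i.d.\ with density
\[
f_\eta(x)=\frac{c_\alpha}{\sigma}\exp\Big(-\Big|\frac{x-\theta}{\sigma}\Big|^\alpha\Big),
\qquad c_\alpha=\frac{\alpha}{2\Gamma(1/\alpha)}.
\]
We call $\sigma$ the scale and $\alpha$ the shape. (\citet{rzz} take $\sigma=1$ and refer to $\alpha$ as the scale.) A policy is a stopping time $\tau\in\{1,2,\ldots,\infty\}$, which may use an independent random seed. Never stopping pays zero.

\paragraph{Performance metric.}
Let $S(\eta)$ be the root of \eqref{bellman} under $f_\eta$, with its dependence on $\gamma$ suppressed. The relative regret is
\[
\Rc(\eta,\gamma,\tau)=1-\E_\eta[\gamma^\tau X_\tau]/S(\eta).
\]

\paragraph{Admissible distributions and notation.}
In \emph{Model $j$}, for $j=1,2,3$, the first $j$ coordinates of $\eta$ are unknown and the others are fixed and known. We identify $\eta$ with its unknown coordinates, which lie in a known compact box $K$. We let $K_0$ be any compact box with nonempty interior contained in the interior of $K$. In Model 1 we assume $\alpha>1$, except in Theorem~\ref{thm:one}. Models 2 and 3 allow any positive shape.

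Put
\[
A(\alpha)=\frac{\Gamma(1/\alpha)}{\Gamma(2-1/\alpha)}\quad(\alpha>1),\qquad
B(\alpha)=\Big(1+\frac1\alpha\Big)\sum_{i\ge1}\frac1{(i+1/\alpha)^2}-1>0.
\]
With $a_\gamma$ and $\nu$ as in the table below, define
\[
v_\gamma=a_\gamma^2\,\nu(\alpha),\qquad
N^*=v_\gamma\Big(\frac{\alpha L}{\log L}\Big)^2,\qquad
\Rc^*_\gamma(\eta)=\frac{\alpha^2L^3v_\gamma}{2H}.
\]
We will see that $v_\gamma/n$ is the asymptotic variance of the logarithm of the threshold estimated from $n$ offers.

\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lcccc}
\toprule
Model & $a_\gamma$ & $\nu(\alpha)$ & $N^*$ & $\Rc^*_\gamma$\\
\midrule
1: $\theta$ & $L^{-1/\alpha}$ & $\dfrac{A(\alpha)}{\alpha^2}$ & $\dfrac{A(\alpha)L^{2-2/\alpha}}{(\log L)^2}$ & $\dfrac{A(\alpha)L^{3-2/\alpha}}{2H}$\\
2: $\theta,\sigma$ & $1$ & $\dfrac1\alpha$ & $\dfrac{\alpha L^2}{(\log L)^2}$ & $\dfrac{\alpha L^3}{2H}$\\
3: $\theta,\sigma,\alpha$ & $\log L$ & $\dfrac1{\alpha B(\alpha)}$ & $\dfrac{\alpha L^2}{B(\alpha)}$ & $\dfrac{\alpha L^3(\log L)^2}{2B(\alpha)H}$\\
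\bottomrule
\end{tabular}
\end{center}

Limits are as $\gamma\to1$ unless stated otherwise. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Positive constants $c,C$ may change from line to line and depend only on the compact parameter sets involved.

\section{Three Policies}\label{sec:policies}

Let $\hat\eta_n$ be a measurable maximizer over $K$ of the likelihood of $X_1,\ldots,X_n$, and let $\hat S_n=S(\hat\eta_n)$. An \emph{$N$-sample explore-then-commit (ETC) policy} has the form $\inf\{n>N:X_n\ge T\}$, where the threshold $T$ is any measurable function of $X_1,\ldots,X_N$ and the seed.

\paragraph{The plug-in policy.}
The policy $\tau_N$ is the ETC policy with $T=\hat S_N$.

\paragraph{The lowered policy.}
Let $w(u)=e^u\one\{u\le0\}$, with $w(\pm\infty)=0$. For $s>0$ define
\begin{equation}\label{psi}
\Psi(s)=1-\max_{b\in\mathbb R}\E[w(sZ-b)]=1-\max_{b\in\mathbb R}e^{s^2/2-b}\,\Phi(b/s-s).
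\end{equation}
The ratio $\varphi/\Phi$ decreases from $\infty$ to $0$. Differentiation thus shows that the maximizer is $b(s)=s(s+\zeta)$, where $\varphi(\zeta)/\Phi(\zeta)=s$. The policy $\tau_N^{\rm low}$ is the ETC policy with
\[
T=\hat S_N\,e^{-b(\hat s)},\qquad \hat s=a_\gamma\sqrt{\nu(\hat\alpha_N)/N},
\]
where $\hat\alpha_N=\alpha$ if the shape is known.

\paragraph{The sequential policy.}
This policy waits briefly and then re-estimates the threshold after every offer:
\[
\tau^{\rm seq}=\inf\{n>N_0:X_n\ge\hat S_{n-1}\},\qquad N_0=\lceil(a_\gamma L\log L)^2\rceil .
\]

\section{Main Results: Sample Complexity and Minimax Regret}\label{sec:main}

\paragraph{The plug-in policy.}
The first theorem describes the whole phase transition and gives the rate beyond it.

\begin{thm}[Regret of the plug-in policy]\label{thm:plugin}
In each model, let $N\to\infty$ and $N=o(H)$. The following hold uniformly over $\eta\in K_0$.
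\begin{itemize}
\item[(i)] $\displaystyle \Rc(\eta,\gamma,\tau_N)=1-\exp\Big(\frac{v_\gamma}{2N}\Big)\,\Phi\bigg(\sqrt{\frac N{N^*}}-\sqrt{\frac{v_\gamma}N}\bigg)+o(1).$
\item[(ii)] If also $N\ge N_0$, then $\displaystyle\Rc(\eta,\gamma,\tau_N)\sim\frac NH+\frac{\alpha Lv_\gamma}{2N}$.
\end{itemize}
\end{thm}

\paragraph{Discussion.}
In Models 1 and 2, part (i) reduces to $\Phi(-\sqrt{N/N^*})+o(1)$. In Model 1 the log-likelihood is strictly concave, so its maximizers over $K$ and over $\mathbb R$ agree with probability tending to one. Letting $N/N^*$ tend to $0$ or $\infty$ therefore recovers Theorem 1 of \citet{rzz}.

Model 3 has two transitions. The regret tends to $1$ for $N\ll(\log L)^2$, to $1/2$ for $(\log L)^2\ll N\ll L^2$, and to $0$ for $N\gg L^2$. In every model, the best choice of $N$ in part (ii) gives regret asymptotic to $\sqrt{2\alpha Lv_\gamma/H}$.

\paragraph{Heavy-tailed location families.}
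The case $N=1$ of the next theorem is the conjecture of \citet{rzz}.

\begin{thm}[One sample for all $\alpha\le1$]\label{thm:one}
In Model 1 let $0<\alpha\le1$, with the likelihood maximized over $\mathbb R$. If $1\le N=o(H)$, then $\Rc(\eta,\gamma,\tau_N)\to0$ for every $\theta\in\mathbb R$.
\end{thm}

\paragraph{The best explore-then-commit policy.}
We now optimize over all ways of turning $N$ samples into a threshold. The function $\Psi$ is continuous with values in $(0,1)$, and $\Psi(0+)=0$, $\Psi(\infty)=1$ (Appendix~\ref{app:etc}).

\begin{thm}[Optimal sample complexity]\label{thm:etc}
In each model, let $N\to\infty$ and $N=o(H)$.
\begin{itemize}
\item[(i)] Uniformly over $\eta\in K_0$, $\ \Rc(\eta,\gamma,\tau^{\rm low}_N)=\Psi\big(\sqrt{v_\gamma/N}\big)+o(1)$.
\item[(ii)] Every family $(\tau_\gamma)$ of $N$-sample ETC policies satisfies
\[
\sup_{\eta\in K_0}\Rc(\eta,\gamma,\tau_\gamma)\ge\sup_{\eta\in K_0}\Psi\big(\sqrt{v_\gamma/N}\big)-o(1).
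\]
In Model 3 this holds without the assumption $N\to\infty$.
\end{itemize}
\end{thm}

Thus in Models 1 and 2 the exploration length may grow arbitrarily slowly. In Model 3 the condition $N\gg(\log\log H)^2$ is necessary and sufficient. Throughout the range $(\log\log H)^2\ll N\ll(\log H)^2$, the plug-in policy loses half of the value, while the lowered policy loses a vanishing fraction.

\paragraph{The best stopping rule.}
The last theorem places no restriction on the policy.

\begin{thm}[Exact minimax regret]\label{thm:online}
In each model:
\begin{itemize}
\item[(i)] $\Rc(\eta,\gamma,\tau^{\rm seq})\le(1+o(1))\,\Rc_\gamma^*(\eta)$, uniformly over $\eta\in K_0$.
\item[(ii)] Every family $(\tau_\gamma)$ of policies satisfies
$\displaystyle\liminf_{\gamma\to1}\sup_{\eta\in K_0}\frac{\Rc(\eta,\gamma,\tau_\gamma)}{\Rc^*_\gamma(\eta)}\ge1$.
\end{itemize}
Consequently,
\[
\inf_\tau\sup_{\eta\in K_0}\Rc(\eta,\gamma,\tau)\sim\sup_{\eta\in K_0}\Rc^*_\gamma(\eta).
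\]
\end{thm}

The box $K_0$ may be arbitrarily small, and the competing policy may know it. For normal offers with unknown mean, the best tuning in Theorem~\ref{thm:plugin}(ii) gives $\sqrt{2/H}$, whereas the minimax regret is asymptotic to $L^2/H$.

\section{Theoretical Foundations: Sensitivity of the Threshold and of the Value}\label{sec:found}

Write $S=S(\eta)$, $f=f_\eta$, $P(t)=\Prob_\eta(X>t)$, $G(t)=\E_\eta(X-t)^+$ and $\rho=(1-\gamma)/\gamma\sim1/H$. Equation \eqref{bellman} becomes $G(S)=\rho S$, which has a unique root, and this root is positive. Propositions~\ref{prop:S} and~\ref{prop:W} hold uniformly for $\eta$ in any compact subset of $\mathbb R\times(0,\infty)^2$.

\paragraph{From the parameter to the threshold.}
The three parameters move the threshold on different scales. This is the source of the three values of $a_\gamma$.

\begin{prop}[Sensitivity of the threshold]\label{prop:S}
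We have $S\sim\sigma L^{1/\alpha}$, $P(S)\sim\alpha L/H$ and $Sf(S)\sim\alpha^2L^2/H$. Moreover,
\[
\partial_\theta\log S\sim\frac{1}{\sigma L^{1/\alpha}},\qquad
\partial_\sigma\log S\sim\frac1\sigma,\qquad
\partial_\alpha\log S\sim-\frac{\log L}{\alpha^2}.
\]
\end{prop}

\paragraph{From the threshold to the value.}
Let $W(t)$ be the expected payoff from accepting the first offer that reaches $t$. Summing a geometric series and using $G(S)=\rho S$ gives
\begin{equation}\label{W}
W(t)=\frac{tP(t)+G(t)}{\rho+P(t)}=S-\frac{\ell(t)}{\rho+P(t)},\qquad \ell(t)=\int_S^t(x-S)f(x)\,dx\ge0.
\end{equation}
An ETC policy with threshold $T$ has regret
\begin{equation}\label{etcregret}
1-\gamma^N\,\E_\eta[W(T)]/S.
\end{equation}
Put $V(u)=W(Se^u)/S\in[0,1]$ and $u^*=\log L/(\alpha L)$.

\begin{prop}[Sensitivity of the value]\label{prop:W}
In (a)--(c), let $u$ depend on $\gamma$.
\begin{itemize}
\item[(a)] If $u\to u_0\in[-\infty,\infty]\setminus\{0\}$, then $V(u)\to w(u_0)$.
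\item[(b)] Let $u\to0$. Then $V(u)\to1$ if $\limsup u/u^*<1$, and $V(u)\to0$ if $\liminf u/u^*>1$.
\item[(c)] If $Lu\to0$, then $1-V(u)=(1+o(1))\,\alpha Lu^2/2$.
\item[(d)] Uniformly in $u\in\mathbb R$, $\ \ell(Se^u)/S\le(1+o(1))\dfrac{\alpha^2L^2}{2H}\,u^2e^{CL|u|}$.
\item[(e)] For fixed $\epsilon>0$, uniformly in $t\in\mathbb R$, $\ W(t)^+/S\le(t^+/S)\one\{t\le e^\epsilon S\}+o(1)$.
\end{itemize}
\end{prop}

\paragraph{Regret as a sum of decision errors.}
To treat arbitrary policies, we charge $|X_n-S|$ each time the player disagrees with the optimal rule.

\begin{prop}[Regret identity]\label{prop:identity}
For any policy $\tau$, let $D_n=\one\{\tau=n\}(S-X_n)^++\one\{\tau>n\}(X_n-S)^+$. Then
\[
\Rc(\eta,\gamma,\tau)=\frac1S\sum_{n\ge1}\gamma^n\,\E_\eta D_n .
\]
\end{prop}

\paragraph{The estimated threshold.}
Let $\delta_n=|\hat\eta_n-\eta|$ and $U_n=\log(\hat S_n/S)$. For $\alpha\le1/2$ the Fisher information for $\theta$ is infinite, so the next statement does not follow from regular likelihood theory. Its proof uses the symmetry of $f_\eta$ to separate $\theta$ from the other parameters.

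\begin{prop}[Estimation error]\label{prop:mle}
In each model:
\begin{itemize}
\item[(a)] $\Prob_\eta(\delta_n>r)\le Cn^Ce^{-cnr^2}$ for all $n\ge1$, $r>0$ and $\eta\in K$.
\item[(b)] For $\gamma$ near $1$, $|U_n|\le Ca_\gamma\delta_n$. Along any sequence with $\gamma\to1$, $n\to\infty$, $n\le H^2$ and $\eta\in K_0$, the variable $\sqrt{n/v_\gamma}\,U_n$ converges in law to $Z$ and its second moment tends to $1$.
\end{itemize}
\end{prop}

\paragraph{Outline of the proofs.}
The plug-in policy earns roughly the fraction $e^{U_N}\one\{U_N<u^*\}$ of the value, and $U_N$ is nearly normal. This gives Theorem~\ref{thm:plugin}(i). Choosing the best threshold reduces to estimating a normal mean with payoff $w$, which gives Theorem~\ref{thm:etc}. The sequential policy loses about $\alpha^2L^2v_\gamma/(2Hn)$ at step $n$, and $\sum_n\gamma^n/n=L$. For the matching lower bound, we show that a good policy rarely stops before time $H^{1-\epsilon}$. Until then, each decision is a test of whether the current offer exceeds $S$, and the errors of these tests force the same loss.

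\section{Discussion and Open Problems}\label{sec:disc}

The lower bound in Theorem~\ref{thm:etc} concerns policies that commit to one threshold, as the policy of \citet{rzz} does. Some such restriction is needed for a sample count to be meaningful, because the failure to stop is itself informative. A preset declining threshold, like the declining prices of \citet{lazear}, has vanishing regret with no estimation at all (Appendix~\ref{app:etc}). For unrestricted policies the relevant question is the size of the regret, which Theorem~\ref{thm:online} answers.

All our results are asymptotic, and those involving $\log\log H$ may be accurate only for very long horizons. We have not determined the minimax regret in Model 1 with $\alpha\le1$. Exact constants for finite horizons and for polynomial tails are also left open here.

\appendix

\section{The Full Information Problem}

All estimates in this appendix are uniform over compact parameter sets.

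\begin{lemma}\label{lem:tail}
Let $J_k(z)=\int_z^\infty(y-z)^ke^{-y^\alpha}dy$ for $k=0,1$. As $z\to\infty$,
\[
J_k(z)\sim\frac{e^{-z^\alpha}}{(\alpha z^{\alpha-1})^{k+1}},\qquad
\int_z^\infty(y-z)\,y^\alpha\log y\;e^{-y^\alpha}dy\sim z^\alpha\log z\;J_1(z).
\]
\end{lemma}

\begin{proof}
Substitute $y^\alpha=z^\alpha+t$, so that $y=z(1+t/z^\alpha)^{1/\alpha}$. For fixed $t$,
\[
\alpha z^{\alpha-1}(y-z)\to t,\qquad \alpha z^{\alpha-1}\frac{dy}{dt}\to1,\qquad\frac{y^\alpha\log y}{z^\alpha\log z}\to1 .
\]
For $z^\alpha\ge e$, each of the three expressions is at most $C(1+t)^C$. Apply dominated convergence against $e^{-t}dt$.
\end{proof}

For $x>\theta$ put $z=(x-\theta)/\sigma$ and $h(x)=\alpha z^{\alpha-1}/\sigma=-(\log f)'(x)$. Since $P(x)=c_\alpha J_0(z)$ and $G(x)=\sigma c_\alpha J_1(z)$, the lemma gives
\begin{equation}\label{mills}
f(x)\sim h(x)P(x),\qquad P(x)\sim h(x)G(x),\qquad xh(x)\sim\alpha z^\alpha\qquad(x\to\infty).
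\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:S}]
For fixed $M$, the inequality $S\le M$ implies $\rho M\ge G(M)$, which fails for $\gamma$ near $1$. So $S\to\infty$. Take $z=(S-\theta)/\sigma$. Taking logarithms in $G(S)=\rho S$ gives $z^\alpha=L+O(\log z)$, so $z^\alpha\sim L$. Hence $S\sim\sigma L^{1/\alpha}$ and $Sh(S)\sim\alpha L$. By \eqref{mills},
\[
P(S)\sim\rho Sh(S)\sim\alpha L/H,\qquad Sf(S)\sim Sh(S)P(S)\sim\alpha^2L^2/H.
\]
Implicit differentiation gives $(\rho+P(S))\nabla_\eta S=(\nabla_\eta G)(S)$, and $\rho=o(P(S))$. At $x=S$, Lemma~\ref{lem:tail} gives
\[
\partial_\theta G=P,\qquad \partial_\sigma G=zP+G/\sigma\sim zP,\qquad
\partial_\alpha G\sim-z^\alpha\log z\;G\sim-\frac{\sigma z\log z}{\alpha}P .
\]
The derivative of $c_\alpha$ contributes only $O(G)$ to the last expression. Now use $\sigma z\sim S$ and $\log z\sim(\log L)/\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
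From \eqref{W}, $W'(t)=f(t)(G(t)-\rho t)/(\rho+P(t))^2$. So $W$ increases up to $S$ and decreases afterwards.

For $y$ in a bounded interval, \eqref{mills} gives $-\frac{d}{dy}\log P(Se^y)\sim\alpha Le^{\alpha y}$. Integrating, we get, uniformly for bounded $u$,
\begin{equation}\label{Pratio}
\log\frac{P(S)}{P(Se^u)}=(1+o(1))L(e^{\alpha u}-1).
\end{equation}
Also $G(t)/P(t)=o(t)$ and $\rho/P(S)\sim1/(\alpha L)$. Thus, uniformly for bounded $u$,
\begin{equation}\label{Vformula}
V(u)=\frac{(1+o(1))\,e^u}{1+(\alpha L)^{-1}\exp\{(1+o(1))L(e^{\alpha u}-1)\}} .
\end{equation}
This proves (a) for finite $u_0$. The infinite cases follow from monotonicity and $V\ge0$. If $u\to0$, the exponential in the denominator is $L^{(1+o(1))u/u^*}$, which proves (b).

For (e), apply \eqref{Vformula} on $-M\le u\le\epsilon$. For larger thresholds, $W/S\le V(\epsilon)\to0$. For smaller ones, $W/S\le V(-M)\to e^{-M}$, and $M$ is arbitrary.

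For $|y|\le1$ we have $|\frac d{dy}\log f(Se^y)|\le CL$, so
\begin{equation}\label{fratio}
e^{-CL|y|}\le f(Se^y)/f(S)\le e^{CL|y|}.
\end{equation}
The upper bound extends to all $y$. Indeed, the ratio is always at most $f(\theta)/f(S)=e^{z^\alpha}\le e^{2L}$. Now
\[
\ell(Se^u)=S^2\int_0^u(e^y-1)e^yf(Se^y)\,dy .
\]
Since $|e^y-1|e^y\le|y|e^{2|y|}$, Proposition~\ref{prop:S} gives (d). If $Lu\to0$, then \eqref{fratio} gives $\ell(Se^u)/S=(1+o(1))\alpha^2L^2u^2/(2H)$, and \eqref{Pratio} gives $\rho+P(Se^u)\sim\alpha L/H$. Part (c) follows from \eqref{W}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Pointwise,
\[
\one\{\tau\ge n\}\max\{X_n,S\}-D_n=\one\{\tau=n\}X_n+\one\{\tau>n\}S .
\]
The event $\{\tau\ge n\}$ is independent of $X_n$. Multiplying by $\gamma^n$ and using \eqref{bellman},
\[
\gamma^{n-1}S\,\Prob(\tau>n-1)-\gamma^nS\,\Prob(\tau>n)=\gamma^n\E[X_n;\tau=n]+\gamma^n\E D_n .
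\]
Sum over $n\ge1$. The left side telescopes to $S$, and all series converge absolutely.
\end{proof}

\section{The Maximum Likelihood Estimator}\label{app:mle}

With $y=(x-\theta)/\sigma$, the scores for $\theta$, $\sigma$ and $\alpha$ are
\begin{equation}\label{scores}
\frac\alpha\sigma\operatorname{sgn}(y)|y|^{\alpha-1},\qquad\frac{\alpha|y|^\alpha-1}\sigma,\qquad\frac{c_\alpha'}{c_\alpha}-|y|^\alpha\log|y| .
\end{equation}
Consider $|y|^p$, $\operatorname{sgn}(y)|y|^p$ and $|y|^p\log|y|$ for $p$ in a compact subset of $(0,\infty)$. Their $y$-derivatives are bounded by $C(|y|^{c-1}+|y|^C)$ and their $p$-derivatives by $C(1+|y|)^C$. Therefore, on compact parameter sets,
\begin{equation}\label{holder}
|\chi_\eta(x)-\chi_{\eta'}(x)|\le C(1+|x|)^C|\eta-\eta'|^c
\end{equation}
when $\chi_\eta$ is $\log f_\eta$, the $\sigma$-score or the $\alpha$-score. The same holds for the $\theta$-score on compact sets where $\alpha>1$. We also have $f_\eta(x)\le Ce^{-|x|^c}$.

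\begin{proof}[Proof of Proposition~\ref{prop:mle}(a)]
We first bound the Hellinger distance from below. Put $k=1/\alpha$. The mean, variance and kurtosis of $f_\eta$ are
\[
\theta,\qquad\sigma^2\Gamma(3k)/\Gamma(k),\qquad\Gamma(5k)\Gamma(k)/\Gamma(3k)^2.
\]
The $k$-derivative of the log-kurtosis is $[q(5k)+q(k)-2q(3k)]/k$, where $q(x)=x(\log\Gamma)'(x)$. It is positive, because $q''(x)=2\sum_{j\ge0}j/(j+x)^3>0$. So on $K$ the parameter is a Lipschitz function of the first four moments. By Cauchy--Schwarz, $|\int x^j(f_\eta-f_{\eta'})|\le C\|\sqrt{f_\eta}-\sqrt{f_{\eta'}}\|_2$ for $j\le4$. Hence
\[
\int\sqrt{f_\eta f_{\eta'}}\le1-c|\eta-\eta'|^2\qquad(\eta,\eta'\in K).
\]

By \eqref{holder} for $\log f_\eta$ and the bound on $f_\eta$, we can divide $K$ into at most $Cn^C$ cells $Q$ such that $\bar f_Q=\sup_{\eta'\in Q}f_{\eta'}$ satisfies $\int(\bar f_Q-f_{\eta'})\le n^{-2}$ for all $\eta'\in Q$. If $Q$ contains a point $\eta'$ with $|\eta'-\eta|>r$, then
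\[
\int\sqrt{\bar f_Qf_\eta}\le\int\sqrt{f_{\eta'}f_\eta}+\int\sqrt{(\bar f_Q-f_{\eta'})f_\eta}\le1-cr^2+\frac1n .
\]
The event $\hat\eta_n\in Q$ implies $\prod_{i\le n}(\bar f_Q/f_\eta)^{1/2}(X_i)\ge1$. By Markov's inequality it has probability at most $e^{1-cnr^2}$. Sum over these cells.
\end{proof}

Set $r_n=n^{-1/2}(\log n)^{3/5}$. By part (a), uniformly on $K$,
\begin{equation}\label{rare}
\Prob_\eta(\delta_n>r_n)=O(n^{-p})\quad\text{for every }p>0.
\end{equation}

\paragraph{Local notation.}
Fix $\eta_0\in K_0$, with shape $\alpha_0$, and a small closed ball $\mathcal B$ around $\eta_0$ in the interior of $K$. There are two cases.
\begin{itemize}
\item[I.] If $\alpha_0>1$, choose $\mathcal B$ so that $\alpha>1$ on it. Let $\beta$ consist of all the unknown coordinates.
\item[II.] If $\alpha_0\le1$ (Models 2 and 3 only), choose $\mathcal B$ so that $\alpha<3/2$ on it. Let $\beta$ consist of the unknown coordinates other than $\theta$.
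\end{itemize}
Define
\[
\psi_\eta=\nabla_\beta\log f_\eta,\qquad I_\eta=\E_\eta[\psi_\eta\psi_\eta^\top],\qquad\Delta_n(\eta)=n^{-1/2}\sum_{i\le n}\psi_\eta(X_i).
\]
Let $\ee$ be the unit vector of the last unknown coordinate. Put $\mu(\eta)=1/\sigma$ in Models 1 and 2, and $\mu(\eta)=-1/\alpha^2$ in Model 3. Then, uniformly on $\mathcal B$,
\begin{equation}\label{gradient}
a_\gamma^{-1}\nabla_\beta\log S(\eta)\to\mu(\eta)\ee,\qquad\text{and}\qquad\mu(\eta)^2\,\ee^\top I_\eta^{-1}\ee=\nu(\alpha).
\end{equation}

The limit is Proposition~\ref{prop:S}. The identity rests on a classical computation of the information \citep[cf.][]{varanasi}, which we repeat. The variable $Y=|(X-\theta)/\sigma|^\alpha$ has the Gamma distribution with shape $k=1/\alpha$. Let $\Gamma_1,\Gamma_2$ be the first two derivatives of $\log\Gamma$ at $k+1$. Then
\[
\operatorname{Var}Y=k,\quad \operatorname{Cov}(Y,Y\log Y)=k(\Gamma_1+1),\quad\operatorname{Var}(Y\log Y)=k\Gamma_1^2+2k\Gamma_1+k(k+1)\Gamma_2 .
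\]
The residual variance of $Y\log Y$ after regression on $Y$ is thus $k((k+1)\Gamma_2-1)=kB(\alpha)$. It is positive since $Y\log Y$ is not affine in $Y$. The $\theta$-score in \eqref{scores} is odd in $y$ and the other two are even, so in case I it is uncorrelated with them. The quantity $1/(\ee^\top I_\eta^{-1}\ee)$ is the residual variance of the last score given the others. In the three models it equals $\alpha^2/(\sigma^2A(\alpha))$, $\alpha/\sigma^2$ and $B(\alpha)/\alpha^3$. This proves \eqref{gradient}, and shows that $I_\eta$ is smooth and positive definite near $\mathcal B$.

We use the following maximal inequality.

\begin{thm*}[\citealp{vdv}, Corollary 19.35]
Let $X_i$ be i.i.d.\ and let $\mathcal F$ be a class of measurable functions with envelope $\bar F$. Let $N_{[\,]}(\epsilon)$ be the least number of brackets of $L^2$-size $\epsilon$ that cover $\mathcal F$. For a universal constant $C$,
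\[
\E^*\sup_{\chi\in\mathcal F}\Big|n^{-1/2}\sum_{i\le n}(\chi(X_i)-\E\chi(X_i))\Big|\le C\int_0^{\|\bar F\|_2}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon .
\]
\end{thm*}

\begin{lemma}\label{lem:score}
For large $n$, uniformly over $\eta\in\mathcal B$,
\[
\E_\eta\sup_{|\eta'-\eta|\le r_n}\big|\Delta_n(\eta')-\Delta_n(\eta)+\sqrt n\,I_\eta(\beta'-\beta)\big|\le Cn^{-c}.
\]
\end{lemma}

\begin{proof}
By \eqref{holder}, each coordinate of the class $\{\psi_{\eta'}-\psi_\eta:|\eta'-\eta|\le r_n\}$ has an envelope of norm at most $Cr_n^c$, and $N_{[\,]}(\epsilon)\le1+C\epsilon^{-C}$. The maximal inequality bounds the centered part of $\Delta_n(\eta')-\Delta_n(\eta)$ by $Cn^{-c}$.

For the mean, put $\eta_t=\eta+t(\eta'-\eta)$. For almost every $x$, the map $t\mapsto f_{\eta_t}(x)$ is absolutely continuous. The integrals $\int(1+|x|)^C|\nabla_\eta f_{\eta_t}|\,dx$ are bounded, because $|y|^{\alpha-1}$ is integrable at $0$. Using $\int\psi_{\eta'}f_{\eta'}=0$ and then \eqref{holder},
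\[
\E_\eta\psi_{\eta'}=\int\psi_{\eta'}(f_\eta-f_{\eta'})
=-\int_0^1\!\!\int\psi_{\eta_t}\,(\nabla_\eta f_{\eta_t})^\top(\eta'-\eta)\,dx\,dt+O(r_n^{1+c}).
\]
The inner integral equals $I_{\eta_t}(\beta'-\beta)$. In case II this uses that $\psi_{\eta_t}$ is even and $\partial_\theta f_{\eta_t}$ is odd about $\theta_t$. Since $I$ is Lipschitz, $\E_\eta\psi_{\eta'}=-I_\eta(\beta'-\beta)+O(r_n^{1+c})$. Multiply by $\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mle}(b)]
By Proposition~\ref{prop:S}, the gradient of $\log S$ in the unknown coordinates is at most $Ca_\gamma$ on the convex set $K$. This gives $|U_n|\le Ca_\gamma\delta_n$.

For the limits we may pass to a subsequence with $\eta\to\eta_0$. Let
\[
R_n=\sqrt n(\hat\beta_n-\beta)-I_\eta^{-1}\Delta_n(\eta).
\]
By \eqref{rare} and the bounded moments of the scores, $\E|R_n|^4\le C(\log n)^{12/5}$. On $\{\delta_n\le r_n\}$ the maximizer is interior, so $\Delta_n(\hat\eta_n)=0$. Lemma~\ref{lem:score} on this event, and Cauchy--Schwarz with \eqref{rare} off it, give $\E|R_n|\le Cn^{-c}$. By H\"older's inequality,
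\[
\E|R_n|^2\le(\E|R_n|)^{2/3}(\E|R_n|^4)^{1/3}\to0 .
\]

On $\{\delta_n\le r_n\}$, the mean value theorem and \eqref{gradient} give
\[
\sqrt n\,U_n/a_\gamma=(\mu(\eta)\ee+o(1))^\top\sqrt n(\hat\beta_n-\beta)+o(1),
\]
with deterministic bounds on both error terms. The last term is the contribution of $\theta$ in case II. It is at most $CL^{-2/3}(\log n)^{3/5}$, which tends to $0$ because $\log n\le2L$. Off this event $|\sqrt nU_n/a_\gamma|\le C\sqrt n$, and \eqref{rare} applies. Therefore
\[
\sqrt n\,U_n/a_\gamma-\mu(\eta)\,\ee^\top I_\eta^{-1}\Delta_n(\eta)\to0\quad\text{in mean square}.
\]
The subtracted term has mean $0$ and variance $\nu(\alpha)$. It is asymptotically normal by Lyapunov's theorem.
\end{proof}

\paragraph{A least favorable line.}
Both lower bounds use the following family. Take $\eta_0$ in the interior of $K_0$, and move only the coordinates $\beta$:
\[
\eta_t=\eta_0+t\dd,\qquad \dd=\operatorname{sgn}(\mu(\eta_0))\,\frac{I_{\eta_0}^{-1}\ee}{(\ee^\top I_{\eta_0}^{-1}\ee)^{1/2}} .
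\]
We keep $|t|$ small enough that $\eta_t\in\mathcal B\cap K_0$, and we use the subscript $t$ for quantities computed at $\eta_t$. Put $i(t)=\dd^\top I_{\eta_t}\dd$ and $g(t)=\mu(\eta_t)\ee^\top\dd$. These functions are continuous and positive. By \eqref{gradient}, uniformly in $t$,
\begin{equation}\label{line}
\frac d{dt}\log S_t\sim a_\gamma g(t),\qquad g(0)^2=\nu(\alpha_0),\qquad i(0)=1 .
\end{equation}
Integrating Lemma~\ref{lem:score} along the line gives, under $\eta_t$ and uniformly in $t$ and bounded $\xi$,
\begin{equation}\label{lan}
\sum_{j\le n}\log\frac{f_{t+\xi/\sqrt n}}{f_t}(X_j)
=\int_0^\xi\dd^\top\Delta_n(\eta_{t+y/\sqrt n})\,dy
=\xi\,\dd^\top\Delta_n(\eta_t)-\frac{\xi^2i(t)}2+o_{\Prob}(1).
\end{equation}
Here $\dd^\top\Delta_n(\eta_t)/\sqrt{i(t)}$ converges in law to $Z$ along any sequence of values of $t$.

Let ${\rm TV}_n(t,t')$ be the total variation distance between the laws of $n$ offers under $\eta_t$ and $\eta_{t'}$. Then $1-{\rm TV}_n=\E_t\min\{1,\Lambda\}$, where $\Lambda$ is the likelihood ratio. Also $\E\min\{1,e^{xZ-x^2/2}\}=2\Phi(-x/2)$ for $x\ge0$. So \eqref{lan} gives, uniformly in $y$ and bounded $\xi\ge0$,
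\begin{equation}\label{tv}
1-{\rm TV}_n\Big(y-\frac\xi{\sqrt n},\,y+\frac\xi{\sqrt n}\Big)\to2\Phi\big(-\xi\sqrt{i(y)}\big).
\end{equation}

\section{Proofs of Theorem~\ref{thm:plugin} and Theorem~\ref{thm:one}}

We prove uniform statements by taking an arbitrary sequence of pairs $(\gamma,\eta)$ and passing to subsequences. In each model $L^c\le N_0\le L^C$ for large $L$, and $r_n$ is eventually decreasing. Hence
\begin{equation}\label{burn}
\sup_{n\ge N_0}La_\gamma r_n\le\frac{(\log N_0)^{3/5}}{\log L}\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
By \eqref{etcregret}, the regret is $1-\gamma^N\E V(U_N)$, and $\gamma^N\to1$.

(i) Put $s=\sqrt{v_\gamma/N}$ and $x=\sqrt{N/N^*}$, so that $sx=u^*\to0$. We must show that
\[
\E V(U_N)\qquad\text{and}\qquad e^{s^2/2}\Phi(x-s)=\E[e^{sZ}\one\{Z\le x\}]
\]
differ by $o(1)$. Pass to a subsequence with $s\to s_0$ and $x\to x_0$ in $[0,\infty]$. By Proposition~\ref{prop:mle}(b) and Skorokhod's representation, we may assume $U_N/s\to Z$ almost surely. The two integrands are bounded by $1$ and $e^{u^*}$, so it is enough to compare their almost sure limits.
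\begin{itemize}
\item If $s_0=0$, then $U_N\to0$ and $U_N/u^*=(U_N/s)/x$. By Proposition~\ref{prop:W}(b), both limits are $\one\{Z<x_0\}$.
\item If $0<s_0<\infty$, then $x_0=0$. By Proposition~\ref{prop:W}(a), both limits are $w(s_0Z)$.
\item If $s_0=\infty$, then $x_0=0$ and $|U_N|\to\infty$. Both limits are $0$.
\end{itemize}

(ii) On $\{\delta_N\le r_N\}$ we have $L|U_N|\le CLa_\gamma r_N\to0$ by \eqref{burn}, so Proposition~\ref{prop:W}(c) applies. By \eqref{rare} and $N\ge L^c$, the complementary event contributes $o(Lv_\gamma/N)$ both to $\E[1-V(U_N)]$ and to $L\,\E U_N^2$. Thus
\[
\E[1-V(U_N)]\sim\frac{\alpha L}2\,\E U_N^2\sim\frac{\alpha Lv_\gamma}{2N}.
\]
Finally, $1-\gamma^N\sim N/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For $\alpha\le1$, subadditivity and the definition of $\hat\theta_N$ give
\[
|\hat\theta_N-\theta|^\alpha\le\frac1N\sum_{i\le N}\big(|X_i-\hat\theta_N|^\alpha+|X_i-\theta|^\alpha\big)\le\frac2N\sum_{i\le N}|X_i-\theta|^\alpha .
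\]
The right side has mean $2\sigma^\alpha/\alpha$. So $\Prob(|\hat\theta_N-\theta|>M)\le CM^{-\alpha}$ for every $N$. Fix $M$. On $\{|\hat\theta_N-\theta|\le M\}$, Proposition~\ref{prop:S} gives $|U_N|=O(L^{-1/\alpha})=o(u^*)$. By Proposition~\ref{prop:W}(b), $V(U_N)\to1$ uniformly on this event. The limit superior of the regret is therefore at most $CM^{-\alpha}$, and $M$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:etc}}\label{app:etc}

The functions $b$ and $\Psi$ are continuous, and $0<\Psi<1$. As $s\to0$ we have $\zeta\to\infty$ and $s\zeta=\zeta\varphi(\zeta)/\Phi(\zeta)\to0$. Therefore
\begin{equation}\label{bsmall}
b(s)\to0,\qquad b(s)/s\to\infty,\qquad\Psi(s)\to0\qquad(s\to0).
\end{equation}
Since $\int w=1$, we also have $1-\Psi(s)\le1/(s\sqrt{2\pi})$, so $\Psi(\infty)=1$.

\begin{proof}[Proof of part (i)]
The regret is $1-\gamma^N\E V(U_N-b(\hat s))$. Let $s=\sqrt{v_\gamma/N}\to s_0$ along a subsequence. By Proposition~\ref{prop:mle}, $\hat s/s\to1$ in probability and $U_N/s\to Z$ in law.

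If $s_0=0$, then by \eqref{bsmall} the variable $U_N-b(\hat s)$ tends to $0$ in probability and is negative with probability tending to one. By Proposition~\ref{prop:W}(b), the regret tends to $0$. If $0<s_0<\infty$, Proposition~\ref{prop:W}(a) shows that it tends to $1-\E w(s_0Z-b(s_0))=\Psi(s_0)$.

Now let $s_0=\infty$. Then $\zeta\to-\infty$, and the Mills ratio bounds $|\zeta|\le\varphi(\zeta)/\Phi(\zeta)\le|\zeta|+1/|\zeta|$ give $b(\hat s)/\hat s\to0$. Hence $|U_N-b(\hat s)|\to\infty$ in probability, and the regret tends to $1$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $T$ be the threshold of $\tau_\gamma$, and put $Q_\gamma=\inf_{\eta\in K_0}\E_\eta[W(T)^+]/S(\eta)$, with $W$ computed under $\eta$. By \eqref{etcregret}, the maximal regret is at least $1-Q_\gamma$. Pass to a subsequence with $a_\gamma/\sqrt N\to\lambda\in[0,\infty]$. If $\lambda=0$ there is nothing to prove.

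Suppose $0<\lambda<\infty$; in Model 3 this forces $N\to\infty$. By continuity, it suffices to show $\limsup Q_\gamma\le1-\Psi(s)$ for $s=\lambda\sqrt{\nu(\alpha_0)}$ and any interior point $\eta_0$ of $K_0$.

\emph{Step 1: reduction to a normal mean.}
Fix an integer $M$. On the least favorable line through $\eta_0$, take the $m=2M^2+1$ points
\[
t_j=\xi_j/\sqrt N,\qquad\xi_j=j/M,\qquad|j|\le M^2.
\]
By \eqref{line}, $\log(S_{t_j}/S_0)\to s\xi_j$. Fix $\epsilon>0$ and put $x=\log(T^+/S_0)-2\epsilon$. Proposition~\ref{prop:W}(e) gives, uniformly in $T$,
\[
W_{t_j}(T)^+/S_{t_j}\le e^{3\epsilon}w(x-s\xi_j)+o(1).
\]
Let $\Lambda_j$ be the likelihood ratio of $\eta_{t_j}$ to $\eta_0$ for $N$ offers. Averaging over $j$,
\[
Q_\gamma\le\frac{e^{3\epsilon}}m\,\E_{\eta_0}\sup_{x}\sum_jw(x-s\xi_j)\Lambda_j+o(1).
\]
By \eqref{lan}, $(\Lambda_j)_j$ converges in law to $(e^{\xi_jZ-\xi_j^2/2})_j$. Each $\Lambda_j$ is nonnegative and has mean one, as does its limit, so these variables are uniformly integrable. The supremum is a Lipschitz function of $(\Lambda_j)_j$, so its expectation converges. Letting $\epsilon\to0$ afterwards,
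\begin{equation}\label{bayes}
\limsup Q_\gamma\le\frac1m\int\sup_x\sum_jw(x-s\xi_j)\,\varphi(z-\xi_j)\,dz .
\end{equation}

\emph{Step 2: the normal problem.}
The nonnegative function $\xi\mapsto w(x-s\xi)\varphi(z-\xi)$ has total variation at most $2$. By \eqref{psi}, its integral is at most $1-\Psi(s)$. Comparing its Riemann sum of mesh $1/M$ with its integral bounds the sum in \eqref{bayes} by $M(1-\Psi(s))+2$. Use this bound for $|z|\le M+\sqrt M$, and use $w\le1$ elsewhere. We obtain
\[
\limsup Q_\gamma\le\frac{2(M+\sqrt M)}{2M^2+1}\big(M(1-\Psi(s))+2\big)+2\Phi(-\sqrt M).
\]
The right side tends to $1-\Psi(s)$ as $M\to\infty$.

\emph{Step 3: $\lambda=\infty$.}
This happens only in Model 3, and it includes bounded $N$. For any finite $\lambda'>0$, the threshold $T$ is eventually a function of the first $\lceil(a_\gamma/\lambda')^2\rceil$ offers and the seed. Steps 1 and 2 give $\limsup Q_\gamma\le1-\Psi(\lambda'\sqrt{\nu(\alpha_0)})$. Let $\lambda'\to\infty$.
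\end{proof}

\paragraph{A declining threshold.}
We verify the claim made in Section~\ref{sec:disc}. Divide time into blocks of length $\lceil H/L\rceil$, and use the threshold $T_j=\exp(\sqrt L-j/\log L)$ in block $j=0,1,\ldots$. Fix $\eta$ and $\epsilon>0$, and let $J$ be the first index with $T_J\le e^{-\epsilon}S$. For large $H$ we have $1\le J\le\sqrt L\log L+1$ and $T_J\ge e^{-2\epsilon}S$. Block $J$ thus ends at time $o(H)$. By \eqref{Pratio}, $P(T_J)\ge H^{-1+c}$ for some $c=c(\epsilon)>0$. So with probability tending to one the rule stops by the end of block $J$, with an offer of at least $T_J$. All its payoffs are nonnegative, so its regret is at most $1-e^{-2\epsilon}+o(1)$.

\section{Proof of Theorem~\ref{thm:online}}

\begin{proof}[Proof of part (i)]
For $n\le N_0$ we have $\E D_n=G(S)=\rho S$. For $n\ge N_0$,
\[
D_{n+1}\le\one\{X_{n+1}\ge\hat S_n\}(S-X_{n+1})^++\one\{X_{n+1}<\hat S_n\}(X_{n+1}-S)^+ .
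\]
Given $X_1,\ldots,X_n$, the right side has mean $\ell(\hat S_n)$. By Proposition~\ref{prop:identity},
\[
\Rc(\eta,\gamma,\tau^{\rm seq})\le\rho N_0+\sum_{n\ge N_0}\gamma^n\,\E\,\ell(\hat S_n)/S .
\]
The first term is $O(a_\gamma^2L^2(\log L)^2/H)=o(\Rc_\gamma^*)$. Since $\ell\le\E|X|+S\le CS$, the terms with $n>H^2$ contribute $O(He^{-H})=o(\Rc^*_\gamma)$.

Let $N_0\le n\le H^2$. By \eqref{burn}, $e^{CL|U_n|}=1+o(1)$ on $\{\delta_n\le r_n\}$. For $\gamma$ near $1$ we also have $e^{CL|U_n|}\le e^{j+1}$ on $\{jr_n<\delta_n\le(j+1)r_n\}$. Moreover, $U_n^2\le Ca_\gamma^2$ always. Proposition~\ref{prop:mle} then gives, uniformly in $n$ and $\eta$,
\[
\E\big[U_n^2e^{CL|U_n|}\big]\le(1+o(1))\frac{v_\gamma}n+Ca_\gamma^2n^C\sum_{j\ge1}e^{\,j+1-cj^2(\log n)^{6/5}}=(1+o(1))\frac{v_\gamma}n .
\]
By Proposition~\ref{prop:W}(d), these terms contribute at most
\[
(1+o(1))\frac{\alpha^2L^2v_\gamma}{2H}\sum_{n\ge1}\frac{\gamma^n}n=(1+o(1))\,\Rc_\gamma^*(\eta).\qedhere
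\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Suppose that, along a sequence $\gamma\to1$, we have $\Rc(\eta,\gamma,\tau_\gamma)\le\kappa\Rc_\gamma^*(\eta)$ on $K_0$ for a constant $\kappa$. We show that $\kappa\ge1$. Write $\tau=\tau_\gamma$. Fix a small $\epsilon>0$ and use the least favorable line $\eta_t$, $|t|\le\epsilon$, through an interior point of $K_0$.

\emph{Step 1: the policy rarely stops early.}
Let $m=\lfloor H^{1-\epsilon}\rfloor$. By \eqref{Pratio} and Proposition~\ref{prop:S}, the probability under $\eta_t$ that one of the first $m$ offers exceeds $e^{-1/L}S_t$ is at most $CmL/H\to0$. By Proposition~\ref{prop:identity},
\[
\gamma^m(1-e^{-1/L})\,\Prob_t\big(\tau\le m,\ X_\tau\le e^{-1/L}S_t\big)\le\kappa\Rc_\gamma^*(\eta_t)=o(1/L).
\]
Since $\gamma^m\to1$, we conclude that $\sup_{|t|\le\epsilon}\Prob_t(\tau\le m)\to0$.

\emph{Step 2: each decision is a test.}
Let $H^\epsilon\le n\le m$. Let $p(t,x)$ and $q(t,x)$ be the probabilities under $\eta_t$ of $\{\tau=n+1\}$ and $\{\tau>n+1\}$ when $X_{n+1}$ is set equal to $x$. Then $p(t,x)+q(t,x)=\Prob_t(\tau>n)$, and
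\begin{equation}\label{Dn}
\E_tD_{n+1}=\int\big[(S_t-x)^+p(t,x)+(x-S_t)^+q(t,x)\big]f_t(x)\,dx .
\end{equation}
Fix $M$. Let $|y|\le\epsilon(1-\epsilon)$, $0\le\xi\le M$ and $t_\pm=y\pm\xi/\sqrt n$. For $\gamma$ near $1$ we have $|t_\pm|\le\epsilon$. With $x$ fixed, the events above depend only on $n$ offers and the seed. So Step 1 and \eqref{tv} give
\begin{equation}\label{test}
p(t_+,x)+q(t_-,x)\ge\Prob_{t_-}(\tau>n)-{\rm TV}_n(t_-,t_+)\ge2\Phi\big(-\xi\sqrt{i(y)}\big)-o(1),
\end{equation}
uniformly in $n,y,\xi$ and $x$.

\emph{Step 3: integrating the tests.}
By \eqref{line}, $S_y$ is increasing in $y$ and, uniformly,
\[
\frac{dS_y}{dy}\sim a_\gamma g(y)S_y,\qquad
\frac{|S_{t_\pm}-S_y|}{S_{t_\pm}}=(1+o(1))\frac{a_\gamma g(y)\xi}{\sqrt n}.
\]
The last quantity is $o(1/L)$ because $n\ge H^\epsilon$. Hence \eqref{fratio} and Proposition~\ref{prop:S} give
\[
f_{t_\pm}(S_y)\sim\frac{\alpha_y^2L^2}{HS_y}.
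\]
Divide \eqref{Dn} by $S_t$ and integrate over $|t|\le\epsilon$. Keep only the offers $x=S_y$. In the first term keep only the parameters $t=t_+$, and in the second only $t=t_-$. All discarded parts are nonnegative. Changing variables from $(x,t)$ to $(y,\xi)$ gives
\[
\int_{-\epsilon}^\epsilon\frac{\E_tD_{n+1}}{S_t}\,dt\ge(1-o(1))\frac{a_\gamma^2L^2}{Hn}\int_{|y|\le\epsilon(1-\epsilon)}\alpha_y^2g(y)^2\int_0^M\xi\,\big[p(t_+,S_y)+q(t_-,S_y)\big]\,d\xi\,dy .
\]

\emph{Step 4: summing over time.}
Insert \eqref{test}, multiply by $\gamma^{n+1}$, and sum over $H^\epsilon\le n\le m$. On this range $\sum\gamma^{n+1}/n\sim(1-2\epsilon)L$. By Proposition~\ref{prop:identity}, the resulting left side is at most $\kappa\int_{-\epsilon}^\epsilon\Rc^*_\gamma(\eta_t)\,dt$. Divide by $a_\gamma^2L^3/H$, let $\gamma\to1$, and then let $M\to\infty$. Since $\int_0^\infty2\xi\,\Phi(-\xi\sqrt i)\,d\xi=1/(2i)$, we get
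\[
\kappa\int_{-\epsilon}^\epsilon\frac{\alpha_t^2\nu(\alpha_t)}2\,dt\ \ge\ (1-2\epsilon)\int_{|y|\le\epsilon(1-\epsilon)}\frac{\alpha_y^2g(y)^2}{2i(y)}\,dy .
\]
Divide by $2\epsilon$ and let $\epsilon\to0$. By \eqref{line}, $g(0)^2=\nu(\alpha_0)$ and $i(0)=1$. Hence $\kappa\ge1$.
\end{proof}

It remains to prove the final assertion of the theorem. The upper bound is part (i). For the lower bound, $\Rc^*_\gamma(\eta)$ is a function of $\gamma$ times the continuous function $\alpha^2\nu(\alpha)$. Apply part (ii) to a sub-box of $K_0$ on which $\alpha^2\nu(\alpha)$ is at least $1-\epsilon$ times its maximum over $K_0$, and let $\epsilon\to0$. \qed

\end{document}
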